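# Nearly Tight Sample Bounds for Per-Cluster Sensitivity Sampling in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A fast compression of a dataset is only useful if it is also small. For clustering, the usual compression is an *$\varepsilon$-coreset*: a weighted sample whose cost is within a factor $1\pm\varepsilon$ of the true cost for every choice of $k$ centers. A point pays the $z$-th power of its distance to the nearest center, with $z=1$ for $k$-median and $z=2$ for $k$-means.

Draganov [Dra22] proposes to build coresets from a rough clustering $P_1,P_2,\dots$ of the $n$ input points, found on a tree embedding. If $a_i$ is the center of $P_i$, one makes $S$ draws in proportion to the scores

$$\hat\sigma_p=\frac{\mathrm{cost}(p,a_i)}{\mathrm{cost}(P_i,a_i)}+\frac1{|P_i|},\qquad p\in P_i. \tag{1}$$

When the clustering is an $\alpha$-approximation in $\mathbb R^d$, the standard analysis gives $S=\tilde O(\alpha k^2d/\varepsilon^2)$. We ask how far this can be lowered.

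In every fixed dimension, we determine the worst-case number of draws up to a factor $O(\log^3(\alpha/\varepsilon))$. It is $k\Lambda/\varepsilon^2$, where

$$\Lambda=\max_{\varepsilon/\alpha\le\delta\le1}\ \min(\alpha\delta,\alpha^2\delta^2)\cdot\min\big(k,\ \delta^{-d/z}\log n\big). \tag{2}$$

The worst case ranges over datasets and over their $\alpha$-approximate clusterings. The lower bound assumes that $\alpha\ge2$, that $k$ and $1/\varepsilon$ exceed a constant, and that $n$ exceeds a constant times $(\alpha k)^2$. If also $k\ge(\alpha/\varepsilon)^{d/z}\log n$ and $d\notin\{z,2z\}$, the bounds match up to constants, and the answer is

$$\Theta\Big(k\log n\cdot\alpha^{\max(1,\,d/z)}\cdot\varepsilon^{-\max(2,\,d/z)}\Big). \tag{3}$$

In this range the second factor of $k$ can be removed, but a factor $\log n$ must replace it. For $k$-means, the price of a rough clustering becomes superlinear in $\alpha$ above dimension two, and the $\varepsilon^{-2}$ rate is lost above dimension four.

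We also show that three natural upgrades have limits for $k$-means, again for large $k$ and small $\varepsilon$. With an *optimal* clustering, the scores (1) can need $\Omega(k\min(k,\log n)/\varepsilon^2)$ draws on the line, once $n$ exceeds a constant times $k^2$. With $k$-means++, they can need $\Omega(k^2/\varepsilon^2)$ draws in $O(\log k)$ dimensions. Finally, the *exact* sensitivities, for which (1) is a substitute, can need $\Omega(k^2/\varepsilon^2)$ draws on $O(k^2)$ points of the line. On that same input, (1) with any $O(1)$-approximation needs only $O(k\log k/\varepsilon^2)$.

The reason for (2) is that every cluster receives the same share of the sample, while a query may spend a constant fraction of its centers on one cluster. A cluster spans up to about $\log n$ distance scales. At relative cost resolution $\delta$, each scale holds about $\delta^{-d/z}$ locations that a query can test separately.

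## 2 Related Work

Sensitivity sampling is due to Langberg and Schulman [LS10] and Feldman and Langberg [FL11]. For $k$-means, upper bounds on the sensitivities with sum $T$ give a coreset after $\tilde O(Tkd/\varepsilon^2)$ draws [FSS20]. We have $T=O(k)$ for the exact sensitivities and $T=O(\alpha k)$ for a multiple of (1).

Bansal et al. [BCPSS24] add two terms to (1) that are normalized by the cost of the whole dataset. For $\alpha=O(1)$ they obtain $\tilde O(k\varepsilon^{-2}\min(\sqrt k,\varepsilon^{-2},d))$ draws. Boldrin and Vandin [BV26] track $\alpha$ in the dimension-free part of that analysis. Our lower bounds therefore concern specific samplers, and not all coresets.

The scores (1) are the ones described in [SS22, Section 2] and [DSS24, Section 2.1]. Both quote the bound $\tilde O(k\varepsilon^{-6})$ of [HV20] for them. Theorem 3(b) shows that this bound does not transfer to (1). The running time in [DSS24] is unaffected, since the extra terms of [BCPSS24] can be computed from the same assignment.

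Prabhu, Schwiegelshohn and Shyam [PSS26] compare exact sensitivities with a proxy experimentally, including on a simplex example. The closest lower bound we know is that of Munteanu and Omlor [MO24] for $\ell_p$ subspace embeddings. We borrow their idea of letting one part of the input absorb the draws that another part needs.

Several other ingredients are known. Queries aimed at undersampled groups appear in [SS22], and exponentially spaced scales in [HM04, BFJ17]. On a single cluster, (1) is the lightweight sampler of [BLK18], and we normalize costs as they do. Chaining for relative error follows [LLS01]. The entropy of convex functions is used similarly in empirical optimal transport [CRLVP20].

## 3 Algorithm Analysis

We first fix the sampler, then prove the lower and upper bounds, and finally consider the three upgrades.

### 3.1 The sampler

Let $z\in\{1,2\}$, and let $P\subset\mathbb R^d$ be a multiset of at most $n$ points. A *solution* is a nonempty set $C\subset\mathbb R^d$ of at most $k$ centers. We write $\mathrm{cost}(P,C)=\sum_{p\in P}\mathrm{dist}(p,C)^z$, and OPT for its minimum.

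A *reference clustering* is a partition of $P$ into $m\le2k$ nonempty clusters $P_i$ with centers $a_i$. Points need not be assigned to their nearest center, so assignments made on a tree are allowed. Let $B_i=\sum_{p\in P_i}|p-a_i|^z$. The clustering is *$\alpha$-approximate* if $\sum_iB_i\le\alpha\,\mathrm{OPT}$.

If $B_i=0$, we read the first term of (1) as $1/|P_i|$. Every cluster then has total score 2. The sampler makes $S$ independent draws with probabilities $q_p=\hat\sigma_p/(2m)$, and gives each draw of $p$ the weight $1/(Sq_p)$.

We write $\log$ for $\log_2$ and put $\psi(\delta)=\min(\alpha\delta,\alpha^2\delta^2)$. The letter $K$ denotes a sufficiently large constant that depends only on $d$ and may change between occurrences.

### 3.2 $\Omega(k\Lambda/\varepsilon^2)$ draws are necessary

All our lower bounds use the same test. A *test* consists of $N$ distinct locations in $P$, called *sites*, a number $\gamma>0$, and a solution $C_U$ for each set $U$ of sites, such that:

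- Under $C_U$, the copies of a site $v$ cost $\gamma$ in total if $v\in U$, and 0 otherwise.
- The cost of every other point does not depend on $U$. We call the total of these costs $F$.

The *strength* of the test is $\kappa=N\gamma/(F+N\gamma)$.

**Lemma 1.** Make $S$ independent draws from $P$ with inverse-probability weights. Suppose that the copies of each site have equal positive probabilities, with total at most $q\le1/2$. With probability at least $1-e^{-N/2048}$, the sample is not an $\varepsilon$-coreset for any
$$\varepsilon<2^{-14}\,\kappa\,\min\big(1,(Sq)^{-1/2}\big).$$

*Proof.* Let $X_v$ count the draws at site $v$, and let $\mu_v$ be its mean. Fix $v$, and put $\mu=\mu_v$, $Y=\mu-X_v$ and $r=\min(\mu,\sqrt\mu)$. The variance $w$ of the binomial $X_v$ lies in $[\mu/2,\mu]$, and $\mathbb EY^4\le3w^2+w$. Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{w}{\sqrt{3w+1}}\ge\frac r4.$$
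Since $\mathbb EY=0$, we get $\mathbb EY_+\ge r/8$. Also $\mathbb EY_+^2\le\min(\mu^2,w)\le r^2$. By the Paley–Zygmund inequality, $\Pr[Y\ge r/16]\ge1/256$.

Put $\theta=\frac1{16}\min(1,(Sq)^{-1/2})$ and $U=\{v:X_v\le(1-\theta)\mu_v\}$. Each site belongs to $U$ with probability at least $1/256$. Multinomial counts are negatively associated, so the Chernoff bound applies to these decreasing events [DR98]. Hence $|U|\ge N/512$ with probability at least $1-e^{-N/2048}$.

Passing from $C_\emptyset$ to $C_U$ raises the true cost by $|U|\gamma$. It raises the sampled cost by at most $(1-\theta)|U|\gamma$. Both true costs are at most $F+N\gamma$, so an $\varepsilon$-coreset must satisfy $\theta|U|\gamma\le2\varepsilon(F+N\gamma)$. This gives $\varepsilon\ge\theta\kappa/1024$. □

We now put many sites into one cluster. A heavy center dilutes the second term of (1), and two distant points dilute the first. The remaining clusters absorb most of the draws and keep OPT large.

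**Theorem 1.** Let $\alpha\ge2$, $k\ge K$, $0<\varepsilon\le1/K$ and $n\ge(K\alpha k)^2$. There is a dataset of at most $n$ points in $\mathbb R^d$ with an $\alpha$-approximate clustering into $k$ clusters such that, for every $S\le k\Lambda/(K\varepsilon^2)$, the sampler fails to give an $\varepsilon$-coreset with probability at least $9/10$. In this clustering every point is assigned to its nearest center, and every center is optimal for its cluster.

*Proof.* Let $\ell,t\ge1$ be integers, chosen below, with $N:=2\ell t^d\le k/8$. Put $W=4^{z\ell}$ and $\omega=\max(1,\alpha/t^z)$.

*The main cluster.* Let $\Gamma=\{1,1+\frac1t,\dots,2-\frac1t\}^d$. For $1\le j\le\ell$, the sites of level $j$ are the points $\pm4^jy$ with $y\in\Gamma$. Each has multiplicity $4^{z(\ell-j)}$. Serving a site from the origin thus costs between $W$ and $4dW$.

Add two single points $\pm\rho e_1$, where $\rho^z=16dNW\omega$. Let $B$ be the cost of serving all these points from the origin, so that
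$$32dNW\omega\le B\le36dNW\omega.$$
Finally, add $\lceil B\rceil$ copies of the origin. By symmetry and convexity, the origin is an optimal center for this cluster.

*The other clusters.* Add $b=\lceil3k/4\rceil$ pairs of points. Space each pair so that serving it from its midpoint, an optimal single center, costs $\beta=4B/(\alpha k)$. Place the pairs and the main cluster so far apart that no center serves two of these groups, either in an optimal solution or in the solutions below.

An optimal solution spends at least one center on each group. It therefore leaves at least $r=2b-k+1>k/2$ pairs with a single center, and $\mathrm{OPT}\ge r\beta$.

The reference clustering consists of the main cluster, $r$ whole pairs, and $k-1-b$ pairs split into singletons. It has $k$ clusters and costs
$$B+r\beta<(\alpha/2+1)\,r\beta\le\alpha\,\mathrm{OPT}.$$
Each site has multiplicity at most $W$, so its probability is at most
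$$\frac1{2k}\Big(\frac{4dW}B+\frac WB\Big)\le q:=\frac1{kN\omega}.$$

*The test.* The solution $C_U$ has centers at the origin, at $\pm\rho e_1$, at the $b$ midpoints, and at all sites outside $U$. For a site $v\in U$ of level $j$, it has a center at $v+h_je_1$, where $h_j=4^j/(4t)$. This uses $N+b+3\le k$ centers.

Distinct sites of levels $j\ge j'$ are at distance at least $4^j/(2t)\ge h_j+h_{j'}$. The origin and $\pm\rho e_1$ are farther than $h_j$ from every site of level $j$, because $\rho\ge4\cdot4^\ell$. So each site has its own center as a nearest center. We obtain a test with
$$\gamma=\frac W{(4t)^z},\qquad F=b\beta\le\frac{144dNW\omega}{\alpha}.$$
Its strength satisfies $2^{-14}\kappa\ge c\min(1,\alpha/t^z)$, where $c=2^{-14}/(2305d)$. By Lemma 1, the sampler fails with probability at least $1-e^{-N/2048}$ whenever
$$\varepsilon<c\min(1,\alpha/t^z)\quad\text{and}\quad S<\frac{c^2\min(1,\alpha/t^z)^2}{q\,\varepsilon^2}=\frac{c^2kN\,\psi(t^{-z})}{\varepsilon^2}. \tag{4}$$

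*The parameters.* Let $\delta$ attain the maximum in (2), and set
$$\ell=\Big\lfloor\min\Big(\frac k{16},\frac{\log n}8\Big)\Big\rfloor,\qquad t=\max\Big(1,\Big\lfloor\min\Big(\Big(\frac k{16\ell}\Big)^{1/d},\Big(\frac c{2\delta}\Big)^{1/z}\Big)\Big\rfloor\Big).$$
Then $\min(k,\delta^{-d/z}\log n)/K\le N\le k/8$, and $t^{-z}\ge\min(1,2\delta/c)\ge\delta$.

Since $\alpha\delta\ge\varepsilon$, we have $c\min(1,\alpha/t^z)\ge\min(c,2\varepsilon)>\varepsilon$, which is the first condition in (4). Since $\psi$ is increasing, $N\psi(t^{-z})\ge\Lambda/K$, which gives the second. The failure probability is at least $9/10$ for large $k$, because $N\ge2\ell=\Omega(\log k)$.

The dataset has at most $K\alpha kW$ points, and $W\le16^\ell\le\sqrt n$. So it has at most $n$ points. □

Here $S$ counts draws, but repeated points are not the cause of the failure. Replace each point by $T=100S^2$ distinct points at distance between $\xi$ and $2\xi$ from it, and keep the reference centers. For small $\xi$, every new point has probability at most $4/T$, so all draws are distinct with probability at least $0.98$. As $\xi\to0$, the site probabilities converge to their old values. After division by $T$, so do the true costs and the cost differences in Lemma 1. The failure therefore persists, on a dataset that is $T$ times larger.

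### 3.3 $\tilde O(k\Lambda/\varepsilon^2)$ draws are sufficient

We treat each cluster separately, with its center moved to the origin. For a solution $C$, let $D=\mathrm{dist}(0,C)$ and define
$$g_C(x)=\frac{\mathrm{dist}(x,C)^z}{(1+D)^z(1+|x|^z)}.$$
Since $\mathrm{dist}(x,C)\le|x|+D\le(1+D)\max(1,|x|)$, this function takes values in $[0,1]$. Let $\mathcal G$ be the class of all $g_C$.

The *shell* of radius 1 is the unit ball. For $R=2,4,8,\dots$, the shell of radius $R$ is $\{x:R/2<|x|\le R\}$. A *$\delta$-cover* of a class on a set $X$ is a family of functions that approximates every member of the class within $\delta$, uniformly on $X$.

We use two classical facts for $0<\delta\le1$. On $[-1,1]^d$, the functions that are bounded by $K$ and $K$-Lipschitz have a $\delta$-cover of log-size $O(\delta^{-d})$ [KT59]. The convex functions among them have one of log-size $O(\delta^{-d/2})$ [Bro76]. The constants depend only on $K$ and $d$.

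**Lemma 2.** Suppose that $X$ meets at most $M\ge1$ shells, and let $0<\delta\le1$. Then $\mathcal G$ has a $\delta$-cover on $X$ of log-size at most
$$K\min\Big(M\delta^{-d/z},\ k\log\frac{2+M/k}{\delta}\Big).$$

*Proof.* For the first bound, fix a shell of radius $R$ and let
$$f(y)=\Big(\frac{\mathrm{dist}(Ry,C)}{R(1+D)}\Big)^z.$$
This function is bounded by $4d$ on $[-2,2]^d$. On the shell, $g_C(x)$ equals $f(x/R)$ times a factor that is at most 4 and does not depend on $C$. So it suffices to cover the functions $f$ on $[-1,1]^d$.

If $z=1$, then $f$ is 1-Lipschitz. If $z=2$, then
$$|y|^2-f(y)=\max_{c\in C}\Big(|y|^2-\frac{|y-c/R|^2}{(1+D)^2}\Big)$$
is convex and bounded on $[-2,2]^d$, and hence $K$-Lipschitz on $[-1,1]^d$. In both cases one shell has a cover of log-size $K\delta^{-d/z}$. We take the product over the shells.

For the second bound, put $\eta=\delta/6$ and $u(x)=(1+|x|^z)^{1/z}\ge\max(1,|x|)$. It suffices to approximate
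$$\varphi_C(x)=g_C(x)^{1/z}=\frac{\mathrm{dist}(x,C)}{(1+D)u(x)}$$
within $3\eta$ by functions with values in $[0,1]$.

If $D>1/\eta$, then $|\mathrm{dist}(x,C)-(1+D)|\le2u(x)$ gives $|\varphi_C-1/u|\le2\eta$. One function covers all such $C$.

Now suppose $D\le1/\eta$. Let $1=R_1<R_2<\dots$ be the radii of the shells that meet $X$, with 1 added if necessary. Let $O_j$ be the ball of radius $4R_j/\eta$ about the origin, and let $O_0=\emptyset$. Inside each set $O_j\setminus O_{j-1}$, choose an $\eta R_j$-net of that set with at most $(K/\eta^2)^d$ points. Form $C'$ by moving each center of $C$ to the nearest net point of its own set, and deleting the centers outside the last ball. Let $D'=\mathrm{dist}(0,C')$.

Let $|x|\le R_j$. The center of $C$ nearest to $x$ has norm at most $2R_j+1/\eta$. It thus lies in $O_j$ and moves by at most $\eta R_j$. Taking $x=0$ and $j=1$ gives $D'\le D+\eta$. Hence the center of $C'$ nearest to $x$ has norm at most $2R_j+1/\eta+\eta$. It also lies in $O_j$, so it too was moved by at most $\eta R_j$.

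Consequently $|D-D'|\le\eta$, and every $x$ in the shell of radius $R_j$ satisfies
$$|\mathrm{dist}(x,C)-\mathrm{dist}(x,C')|\le\eta R_j\le2\eta\,u(x).$$
These two bounds give $|\varphi_C-\varphi_{C'}|\le3\eta$ on $X$. There are $T\le(M+1)(K/\eta^2)^d$ net points, and so at most $\binom{T+k}k\le(e(1+T/k))^k$ choices of $C'$. □

To get the right power of $\alpha$, we approximate each function from below. The increments between consecutive approximations are then small wherever the function itself is small. Define
$$s_0=K\varepsilon^{-2}\Lambda\log^3(\alpha/\varepsilon),\qquad s_1=K\log n\cdot\alpha^{\max(1,d/z)}\,\varepsilon^{-\max(2,d/z)}.$$

**Lemma 3.** Let $2\le k\le n$, $\alpha\ge1$ and $0<\varepsilon\le1/2$. Let $\pi$ be a finitely supported distribution on the ball of radius $n$ about the origin, and let $\pi_s$ be the empirical distribution of $s$ independent draws. Suppose that $s\ge s_0$, or that $d\notin\{z,2z\}$ and $s\ge s_1$. Then, with probability at least $1-1/(20k)$,
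$$|\pi_sg-\pi g|\le\varepsilon(\pi g+1/\alpha)\qquad\text{for all }g\in\mathcal G,$$
where $\pi g$ denotes the mean of $g$ under $\pi$.

*Proof. Symmetrization.* Let $\pi'_s$ come from a second, independent sample. Write
$$\Delta(g)=\pi_sg-\pi'_sg,\qquad\bar g=\tfrac12(\pi_sg+\pi'_sg).$$
Suppose that some $g$ violates the claim. Its variance is at most $\pi g$, and $s\ge2\alpha/\varepsilon^2$. By Chebyshev's inequality, $|\pi'_sg-\pi g|\le\frac\varepsilon2(\pi g+1/\alpha)$ with probability at least $1/2$. In that case $|\Delta(g)|>\frac\varepsilon2(\pi g+1/\alpha)$, and
$$\bar g+1/\alpha\le(1+\tfrac\varepsilon2)(\pi g+1/\alpha)+\tfrac12|\Delta(g)|<\tfrac4\varepsilon|\Delta(g)|.$$
So it suffices to prove that, with probability at least $1-1/(40k)$,
$$|\Delta(g)|\le\tfrac\varepsilon4(\bar g+1/\alpha)\qquad\text{for all }g\in\mathcal G. \tag{5}$$
Fix the $2s$ sample points, and swap the $i$-th points of the two samples independently with probability $1/2$. This preserves the joint distribution, leaves $\bar g$ fixed, and makes $\Delta(g)$ a sum with independent random signs.

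*Chaining.* Let $\delta_j=2^{-j}$ and $J=\lceil\log(8\alpha/\varepsilon)\rceil$. The sample points meet at most $M=\min(3\log n,2s)$ shells. Let $H_j$ be the bound of Lemma 2 on the natural logarithm of the size of a $\delta_j/2$-cover on these points.

Given $g$ and $1\le j\le J$, take an approximation $h$ from this cover and put $g_j=(h-\delta_j/2)_+$. Put $g_0=0$. On the sample points we have $0\le g_j\le g\le g_j+\delta_j$.

There are at most $e^{2H_j}$ possible increments $f_j=g_j-g_{j-1}$, and $|f_j|\le\min(2\delta_j,g)$. The mean square $V(f_j)$ of an increment over the $2s$ points therefore satisfies
$$V(f_j)\le4\delta_j\min(\delta_j,\bar g)\le4\psi(\delta_j)(\bar g+1/\alpha)^2.$$
The last step uses $(\bar g+1/\alpha)^2\ge\max(\alpha^{-2},\bar g/\alpha)$.

For a fixed $f$, Hoeffding's inequality gives $\Pr\big[|\Delta(f)|>\sqrt{8\tau V(f)/s}\big]\le2e^{-\tau}$. Apply this with $\tau_j=2H_j+j+\ln(80k)$ to all increments of level $j$. With probability at least $1-1/(40k)$, every $g$ then satisfies
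$$|\Delta(g)|\le\delta_J+(\bar g+1/\alpha)\sum_{j=1}^J\sqrt{32\,\psi(\delta_j)\tau_j/s}.$$
We have $\delta_J\le\varepsilon/(8\alpha)$ and $\psi(\delta_j)\le\alpha2^{-j}$. Hence (5) holds provided that
$$s\ge\frac K{\varepsilon^2}\bigg(\alpha\log k+\Big(\sum_{j=1}^J\sqrt{\psi(\delta_j)H_j}\Big)^2\bigg). \tag{6}$$

*Evaluating the sum.* From (2) we have $\alpha\log k\le\Lambda\le\alpha k$. Also $\delta_j\ge\varepsilon/(16\alpha)$, and extending the range of $\delta$ in (2) downward by a constant factor changes $\Lambda$ by at most a constant factor. Lemma 2 thus gives
$$\psi(\delta_j)H_j\le K\Lambda\big(J+\log(2+s/k)\big).$$
So (6) follows from $s\ge K\varepsilon^{-2}\Lambda J^2(J+\log(2+s/k))$. Since $\Lambda/k\le\alpha$, this holds at $s=s_0$ when the constant in $s_0$ is large enough. It then holds for all larger $s$, because $s/(J+\log(2+s/k))$ is increasing.

If $d\notin\{z,2z\}$, use $H_j\le K\delta_j^{-d/z}\log n$ instead. The numbers $\psi(\delta_j)\delta_j^{-d/z}$ equal $\alpha\delta_j^{1-d/z}$ for $\delta_j\ge1/\alpha$, and $\alpha^2\delta_j^{2-d/z}$ otherwise. These are two geometric sequences with ratios different from 1, so the sum in (6) is dominated by its largest term. Its square is at most $K\log n\cdot\alpha^{\max(1,d/z)}\varepsilon^{2-\max(2,d/z)}$, and $s\ge s_1$ suffices. □

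It remains to add up the clusters. The additive term $1/\alpha$ cancels the approximation ratio.

**Theorem 2.** Let $2\le k\le n$, $\alpha\ge1$ and $0<\varepsilon\le1/2$. For every dataset of at most $n$ points in $\mathbb R^d$ and every $\alpha$-approximate reference clustering, the sampler gives an $\varepsilon$-coreset with probability at least $4/5$ whenever
$$S\ge Kk\Lambda\,\varepsilon^{-2}\log^3(\alpha/\varepsilon).$$
If $d\notin\{z,2z\}$, the same holds whenever $S\ge Kk\log n\cdot\alpha^{\max(1,d/z)}\varepsilon^{-\max(2,d/z)}$.

*Proof.* The number $S_i$ of draws in $P_i$ is binomial with mean $S/m\ge K\varepsilon^{-2}\log k$. With probability at least $9/10$, all $S_i$ lie in $(1\pm\varepsilon)S/m$. Condition on such counts. The draws in $P_i$ are then independent with distribution $\pi(p)=\hat\sigma_p/2$, and there are enough of them for Lemma 3.

The sampled cost of $P_i$ is $(mS_i/S)\,E_i(C)$, where $E_i(C)$ is the average of $\mathrm{cost}(p,C)/\pi(p)$ over these draws. If $B_i=0$, then $E_i(C)$ equals the true cost of $P_i$.

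Otherwise, translate and scale so that $a_i=0$ and $B_i=|P_i|$. Then every $p\in P_i$ has $|p|\le n$ and $\pi(p)=(1+|p|^z)/(2B_i)$. Hence
$$\mathrm{cost}(P_i,C)=2B_i(1+D)^z\,\pi g_C,\qquad E_i(C)=2B_i(1+D)^z\,\pi_{S_i}g_C.$$
Summing $(1+D)^z\le3(1+|p|^z+\mathrm{dist}(p,C)^z)$ over $P_i$ gives $B_i(1+D)^z\le6B_i+3\,\mathrm{cost}(P_i,C)$. By Lemma 3, with probability at least $1-1/(20k)$, all $C$ satisfy
$$|E_i(C)-\mathrm{cost}(P_i,C)|\le12\varepsilon\big(\mathrm{cost}(P_i,C)+B_i/\alpha\big).$$
This inequality is invariant under scaling, and it holds for all $m\le2k$ clusters with probability at least $9/10$.

Including the factor $mS_i/S$ raises the constant from 12 to at most 19. Since $\sum_iB_i/\alpha\le\mathrm{OPT}\le\mathrm{cost}(P,C)$, the total error is at most $38\varepsilon\,\mathrm{cost}(P,C)$. Replacing $\varepsilon$ by $\varepsilon/38$ changes the sample bounds by a constant factor. □

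If $k\ge(\alpha/\varepsilon)^{d/z}\log n$, the second minimum in (2) always equals $\delta^{-d/z}\log n$. Maximizing over $\delta$ then gives $\Lambda=\log n\cdot\alpha^{\max(1,d/z)}\varepsilon^{2-\max(2,d/z)}$. Theorems 1 and 2 together prove (3).

### 3.4 Upgrading the clustering or the scores

The clustering in Theorem 1 was chosen adversarially. We now consider an optimal clustering, a clustering from $k$-means++, and the exact sensitivities $\sigma_p=\sup_C\mathrm{cost}(p,C)/\mathrm{cost}(P,C)$. In this subsection $K$ is an absolute constant.

**Theorem 3.** Let $z=2$, $k\ge K$ and $0<\varepsilon\le1/K$. In each case below, there is a dataset on which the sample fails to be an $\varepsilon$-coreset with probability at least $9/10$.

**(a)** The data are at most $n$ points on the line, for any given $n\ge(Kk)^2$. The scores (1) come from an optimal $k$-clustering, and $S\le k\min(k,\log n)/(K\varepsilon^2)$.

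**(b)** The data are $O(k^2+\alpha k)$ points in $O(\log k)$ dimensions, for any given $\alpha\ge3$. The scores (1) come from a suitable $\alpha$-approximate clustering, and $S\le\alpha k^2/(K\varepsilon^2)$. For $\alpha=3$, one may use the random clustering given by $k$-means++ seeding with any number of centers from $k$ to $2k$.

**(c)** The data are $O(k^2)$ points on the line. The draws are proportional to $\sigma_p$, with inverse-probability weights, and $S\le k^2/(K\varepsilon^2)$.

*Proof.* In each case we give a test of constant strength and a bound $q$ on the probability of a site. Lemma 1 then shows failure for $S\le1/(Kq\varepsilon^2)$.

(a) Take $\ell$ and the sites of Theorem 1 with $d=t=1$. There are $N=2\ell=\Theta(\min(k,\log n))$ sites $\pm4^j$, and serving each from the origin costs $W$. Together with $NW$ copies of the origin they form the main group. Add $b=\lceil k/2\rceil$ distant pairs with $\beta=12W$. There are at most $KkW\le n$ points.

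With one center, the main group costs at least $NW$, and the origin attains this. Compared with the origin, a center $c>0$ helps only the sites $v>c/2$, and it saves at most $2Wc/v$ on each. Its total saving is thus at most $16W/3$, and the same holds for $c<0$. So with $1+j$ centers, the main group costs at least $NW-11jW$ for every $j\ge0$. The pairs then cost at least $(2b-k+1+j)\cdot12W$. Hence $j=0$ is optimal, and the main group is one cluster centered at the origin. This gives $q=1/(kN)$.

For the test, use the origin, the site centers of Theorem 1, and $k-1-N\ge b$ centers placed optimally on the pairs. Then $\gamma=W/16$ and $F\le12(N+2)W$, so $\kappa\ge1/385$.

(b) In $O(\log k)$ dimensions there are $4k+1$ unit vectors with pairwise distances greater than 1, as a random choice shows. Take $4k$ of them once each. Take the last one, $y$, with multiplicity $\lfloor(\alpha-3)k\rfloor$, and add $k^2$ copies of the origin. A cluster containing $r$ of the $4k$ vectors costs at least $(r-1)/2$, so $\mathrm{OPT}\ge3k/2$.

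Choose any $m\in[k,2k]$ distinct data locations as reference centers, including the origin and excluding $y$. Assign each point to its nearest center. The cost is at most $(\alpha+1)k\le\alpha\,\mathrm{OPT}$. For $\alpha=3$, $k$-means++ gives such a clustering whenever its first center is the origin, which has probability at least $1-4/k$.

Every vector that is not a center joins the cluster of the origin. That cluster therefore has cost and size at least $(\alpha-1)k$, and each unit vector in it has probability at most $q=2/(\alpha k^2)$.

Take $k-2$ of these vectors, other than $y$, as sites. Let $C_U$ consist of the origin, $y$, the sites outside $U$, and the points $\frac32v$ for $v\in U$. Both $v$ and $\frac32v$ are farther than 1 from all the other unit vectors. This is a test with $\gamma=1/4$ and $F\le4k$, so $\kappa\ge1/20$.

(c) Let $b=\lceil3k/4\rceil$ and $G=10k$. For $1\le i\le b$, form a group of $k$ *heavy* points at $iG$ and one *light* point at $iG+1$. Serving a group with one center costs at least $1/2$, and a center that serves two groups costs more than $k$. Therefore $\mathrm{OPT}\ge(2b-k)/2\ge k/4$.

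Let $p$ be a light point. If $\mathrm{dist}(p,C)\le2$, its share of the cost is at most $4/\mathrm{OPT}\le16/k$. Otherwise each heavy point in its group pays at least a quarter of what $p$ pays, so its share is at most $4/k$. Thus $\sigma_p\le16/k$.

Next, put centers at all heavy locations except $iG$. Each heavy point at $iG$ pays $G^2$, out of a total of at most $2kG^2$. So every heavy point has sensitivity at least $1/(2k)$, and the sensitivities sum to at least $b/2\ge k/3$. A light point thus has probability at most $q=48/k^2$.

Take $k-b$ light points as sites. Let $C_U$ consist of the $b$ heavy locations, the sites outside $U$, and the points $v+\frac12$ for $v\in U$. Then $\gamma=1/4$ and $F\le k$, so $\kappa\ge1/22$. □

Part (a) matches Theorem 2 up to a constant when $\log n\le k$. Parts (b) and (c) match the bound $\tilde O(Tkd/\varepsilon^2)$ of Section 2 up to logarithmic factors.

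For constant $\varepsilon$, part (b) also survives the weight corrections used in [SS22, DSS24]. If $S\le\alpha k^2/40$, then by Markov's inequality at least half of the sites are missed with probability at least $9/10$. Let $U$ be the set of missed sites. Any weighting of the drawn points and the reference centers gives $C_U$ and $C_\emptyset$ the same cost. So no such weighting is an $\varepsilon$-coreset for $\varepsilon<\kappa/4$, and in particular none is for $\varepsilon<1/80$.

## 4 Questions

- Theorem 2 covers assignments computed on a tree, but our hard clusterings do not come from a random tree embedding. How many draws are needed when the reference is the optimal clustering of a randomly shifted quadtree?
- For $d>2z$, is the factor $\varepsilon^{-d/z}$ in (3) still necessary when the reference clustering is optimal? Theorem 1 uses $\alpha\ge2$.
- What are the exact logarithmic factors at the critical dimensions $d=z$ and $d=2z$?

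## References

- [BCPSS24] Bansal, Cohen-Addad, Prabhu, Saulpic, Schwiegelshohn. Sensitivity sampling for $k$-means: worst case and stability optimal coreset bounds. FOCS 2024.
- [BFJ17] Bhattacharya, Freund, Jaiswal. On the $k$-means/median cost function. arXiv:1704.05232.
- [BLK18] Bachem, Lucic, Krause. Scalable $k$-means clustering via lightweight coresets. KDD 2018.
- [Bro76] Bronshtein. $\varepsilon$-entropy of convex sets and functions. Siberian Math. J., 1976.
- [BV26] Boldrin, Vandin. Sensitivity sampling with predictions for $k$-means clustering. arXiv:2607.04949.
- [CRLVP20] Chizat, Roussillon, Léger, Vialard, Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. NeurIPS 2020.
- [DR98] Dubhashi, Ranjan. Balls and bins: a study in negative dependence. Random Structures & Algorithms, 1998.
- [Dra22] Draganov. Fast coreset generation for $k$-means. Manuscript, 2022.
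- [DSS24] Draganov, Saulpic, Schwiegelshohn. Settling time vs. accuracy tradeoffs for clustering big data. arXiv:2404.01936.
- [FL11] Feldman, Langberg. A unified framework for approximating and clustering data. STOC 2011.
- [FSS20] Feldman, Schmidt, Sohler. Turning big data into tiny data. SIAM J. Comput., 2020.
- [HM04] Har-Peled, Mazumdar. On coresets for $k$-means and $k$-median clustering. STOC 2004.
- [HV20] Huang, Vishnoi. Coresets for clustering in Euclidean spaces: importance sampling is nearly optimal. STOC 2020.
- [KT59] Kolmogorov, Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. Uspekhi Mat. Nauk, 1959.
- [LLS01] Li, Long, Srinivasan. Improved bounds on the sample complexity of learning. JCSS, 2001.
- [LS10] Langberg, Schulman. Universal $\varepsilon$-approximators for integrals. SODA 2010.
- [MO24] Munteanu, Omlor. Optimal bounds for $\ell_p$ sensitivity sampling via $\ell_2$ augmentation. arXiv:2406.00328.
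- [PSS26] Prabhu, Schwiegelshohn, Shyam. Fault tolerant coresets. arXiv:2611.17574.
- [SS22] Schwiegelshohn, Sheikh-Omar. An empirical evaluation of $k$-means coresets. ESA 2022.
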